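# Finite-Time Max-Consensus Through Fading: Undirected Versus Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the max-consensus protocol in which each agent receives a weighted average of its broadcasting neighbors' states, adopts it if it exceeds its own state, and then stays silent for one iteration. We ask whether random fading alone makes this protocol terminate. For a noiseless channel with independent Rayleigh or Rician coefficients, it does so on every connected undirected network: the exact maximum is reached almost surely, with a geometric tail bound independent of the initial states. With equal coefficients, the protocol can fail to converge even asymptotically. It can also fail under fading if the network is directed. On a strongly connected network of eleven agents, one agent keeps a wrong state forever with positive probability. These examples disprove two published convergence theorems. Finally, termination on undirected networks can take exponentially many iterations.

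## I. Introduction

In a max-consensus problem, networked agents must all learn the largest of their initial values. If every agent can read each neighbor's state separately, the number of iterations needed is at most the diameter of the network [1]. On a wireless channel this separation is expensive, since simultaneous broadcasts arrive as a single sum.

Iutzeler, Ciblat and Jakubowicz [2] obtain almost sure finite-time convergence by scheduling transmissions at random. Agrawal, Frey and Stańczak [3] exploit interference with the help of coordinators. The closest works to ours are by Molinari, Stańczak and Raisch [4], for equal channel coefficients and undirected networks, and by Molinari, Agrawal, Stańczak and Raisch [5], for fading coefficients and directed networks. Both use a *basic protocol* with one authorization bit per agent and state that it converges asymptotically. To obtain finite-time convergence, both add a *switching rule* driven by an unbounded counter.

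The simulations in [5, Example 4] suggest that the basic protocol usually terminates once the coefficients are random. This raises the question of whether fading can replace the switching rule. Continuous randomness does not obviously help, because an average equals the maximum only when every non-maximal neighbor is silent.

We are not aware of earlier work on this question. For independent Rayleigh or Rician fading without receiver noise, we prove the following.

1. On every connected undirected network, the basic protocol terminates almost surely, with a tail bound uniform in the initial states (Theorem 1).
2. If the fading is replaced by equal coefficients, it need not converge on such networks (Theorem 2). This disproves [4, Proposition 5].
3. On strongly connected directed networks, it can fail to converge with probability arbitrarily close to one (Theorem 3). This disproves [5, Theorem 1] under that paper's own channel assumptions.
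4. On some undirected networks of diameter two, it needs exponentially many iterations with high probability, while the switching protocol needs six (Theorem 4).

The proof of finite-time convergence for the switching protocol [5, Theorem 2] rests on the statement disproved in item 3. We prove almost sure termination of that protocol on undirected networks with fading (Corollary 1). We neither prove nor disprove it for directed networks.

Section II fixes the model. Sections III and IV treat undirected and directed networks. Section V concerns convergence time, and Section VI concludes.

### A. Notation

A network is a graph $(\mathcal N,\mathcal A)$ without loops, with $n=|\mathcal N|$. The neighbors of agent $i$ form the set $N_i=\{j:(j,i)\in\mathcal A\}$. The network is *undirected* if $\mathcal A$ is symmetric. Empty products equal $1$. Statement numbers in [4] and [5] refer to the arXiv versions.

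## II. System Description

### A. Wireless Channel

At iteration $k\in\mathbb N_0$, agent $i$ has an information state $x_i(k)\ge0$ and an authorization $y_i(k)\in\{0,1\}$. It broadcasts if $y_i(k)=1$ and is silent otherwise. In either case, it *hears* the agents in $N_i^m(k)=\{j\in N_i:y_j(k)=1\}$ and obtains

$$u_i(k)=\frac{\sum_{j\in N_i^m(k)}\xi_{ij}(k)x_j(k)}{\sum_{j\in N_i^m(k)}\xi_{ij}(k)}.$$

If it hears nobody, then $u_i(k)=0$. This is the communication system of [5].

**Assumption 1 (Fading).** The coefficients $\xi_{ij}(k)$, over all arcs and iterations, are independent copies of a positive random variable $\xi$ such that:

- (A1) every nonempty open subinterval of $(0,\infty)$ has positive probability;
- (A2) $\mathbb E|\log\xi|<\infty$;
- (A3) $\mathbb E e^{t\xi}<\infty$ for some $t>0$.

Rayleigh and Rician variables satisfy all three conditions. Theorem 1 uses only (A1), Theorem 3 uses (A1) and (A2), and Theorem 4 uses only (A3).

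### B. Max-Consensus Protocols

The basic protocol starts from $y_i(0)=1$ and iterates

$$x_i(k+1)=\max\{x_i(k),u_i(k)\},\qquad y_i(k+1)=\begin{cases}1&\text{if }x_i(k)\ge u_i(k),\\0&\text{otherwise.}\end{cases}\tag{1}$$

The switching protocol differs only at $k=4,8,16,\dots$, where it sets $y_i(k+1)=\prod_{t=k/2}^{k}y_i(t)$.

Let $x^*=\max_i x_i(0)$. All states are non-decreasing and bounded by $x^*$. The *consensus time* $\tau$ is the first $k$ at which all states equal $x^*$.

We work with the *deficits* $e_i(k)=x^*-x_i(k)$. We say that agent $i$ *receives* $d_i(k)=x^*-u_i(k)$, and that it *moves* at iteration $k$ if $d_i(k)<e_i(k)$. Under (1), an agent that moves adopts the received deficit and is silent at $k+1$. Any other agent keeps its deficit and broadcasts at $k+1$.

### C. Effect of Fading

**Lemma 1.** *Under Assumption 1, for every $n$ and $\eta>0$ there is $\pi>0$ with the following property. Fix the state at iteration $k$ of a network with at most $n$ agents. Choose some agents that hear at least one neighbor. Give each chosen agent $i$ a target $t_i$ between the smallest deficit it hears and the largest one, $b_i$. Then, with probability at least $\pi$,*

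$$|d_i(k)-t_i|\le\eta b_i\quad\text{for all chosen }i.\tag{2}$$

*Proof.* By (A1), the normalized coefficient vector of a receiver has full support in its simplex. Cover the simplex by finitely many $\ell_1$-balls of radius $\eta/2$ centered in it. Every ball of radius $\eta$ centered in the simplex contains one of them. Its probability is therefore at least some $\pi_0>0$, valid for all dimensions up to $n$.

Center such a ball at weights that produce $t_i$. All weights in the ball satisfy (2). Different receivers are independent, so $\pi=\pi_0^n$ works. ∎

When we require (2), we say that agent $i$ *aims at* $t_i$. This describes an event for the coefficients at receiver $i$ and does not change the protocol.

## III. Finite-Time Max-Consensus in Undirected Networks

### A. Key Idea

Suppose that agent $v$ has moved slightly ahead of its non-maximal neighbors. When $v$ broadcasts, all of them can move at once. They are then silent together, and $v$ hears only its maximal neighbors.

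The difficulty is that deficits can have very different magnitudes, which makes this sequence of events arbitrarily unlikely. We therefore apply it only to the agents with the largest deficits and treat all other agents as if they were maximal. Unlike maximal agents, those may stay silent for a long time. Induction on the network size, together with the symmetry of the links, lets us make one of them broadcast.

### B. Finite-Time Convergence

**Proposition 1.** *Under Assumption 1, for every $n$ there are $L_n\in\mathbb N$ and $p_n\in(0,1)$ such that protocol (1) satisfies $\mathbb P(\tau\le L_n)\ge p_n$ on every connected undirected network with at most $n$ agents, for all initial states and all initial authorizations.*

*Proof.* The case $n=1$ is trivial. For $n\ge2$, put

$$K=L_{n-1}+10,\qquad \eta=\frac{4^{-n}}{2n^2K},$$

and take $\pi$ from Lemma 1.

*Levels.* Sort the distinct positive initial deficits, and cut the list wherever the ratio of consecutive entries exceeds $4$. Let $\ell_j\le r_j$ be the endpoints of the $j$th group in increasing order, and put $\ell_0=r_0=0$. For $j\ge1$,

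$$r_j\le4^n\ell_j,\qquad r_{j-1}<\ell_j/4.$$

For $0\le s\le n^2K$, the intervals

$$I_j(s)=[\ell_j-s\eta r_j,\;r_j]\subseteq[\ell_j/2,\;r_j]$$

are disjoint. A state has *slack* $s$ if every deficit lies in some $I_j(s)$. The index $j$ is then the agent's *level*. The initial state has slack $0$, and levels never increase.

An agent *aims by default* if it aims at the largest deficit it hears. No condition is imposed if it hears nobody. Default aiming has three consequences.

- (D1) From a state of slack $s$, the agent's new deficit lies in some $I_j(s+1)$.
- (D2) If the agent hears an agent of higher level $j$, it does not move, because it receives at least $(1-\eta)\ell_j/2>r_{j-1}$.
- (D3) If it hears somebody, and only agents of lower level, its level drops.

*Claim.* From a state of slack $s\le(n^2-1)K$ that is not a consensus, the following happens with probability at least $p_{n-1}\pi^K$. Within $K$ iterations, the system reaches a state of slack $s+K$ with a smaller sum of levels.

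The sum of levels is initially below $n^2$. By the strong Markov property, the claim gives the proposition with $L_n=n^2K$ and $p_n=(p_{n-1}\pi^K)^{n^2}$.

To prove the claim, count time from the given state. Let $J\ge1$ be the highest occupied level, let $S$ be the set of agents at that level, and let $Z=\mathcal N\setminus S$. The set $Z$ contains the maximal agents, so $|S|<n$.

*Step 1: a neighbor of $S$ broadcasts.* Let $t$ be the first iteration at which an agent of $Z$ with a neighbor in $S$ broadcasts. Before $t$, agents in $S$ hear only agents in $S$, so their deficits stay in $I_J(s)$. Require all agents in $Z$ to aim by default before $\min\{t,L_{n-1}+2\}$.

Fix a connected component $S_0$ of the subgraph induced by $S$. Run protocol (1) on $S_0$ alone, from the given state and with the same coefficients. This run agrees with the actual one on $S_0$ up to time $t$. By induction, it is in consensus at time $L_{n-1}$ with probability at least $p_{n-1}$.

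This event involves only coefficients at receivers in $S_0$. After conditioning on all those coefficients, Lemma 1 still applies to the receivers in $Z$. The event and the required aiming therefore hold together with probability at least $p_{n-1}\pi^{L_{n-1}+2}$.

Suppose they hold and $t>L_{n-1}+1$. Then nobody in $S_0$ moves at iteration $L_{n-1}$, so all of $S_0$ broadcasts at $L_{n-1}+1$. By connectivity, some agent of $Z$ is adjacent to $S_0$. By (D2), it does not move at that iteration, and so $t=L_{n-1}+2$.

Thus, with probability at least $p_{n-1}\pi^{L_{n-1}+2}$, the stopping time $t$ is at most $L_{n-1}+2$ and the state at $t$ has slack $s+L_{n-1}+2$.

*Step 2: a level drops.* Choose adjacent agents $z\in Z$ and $v\in S$ such that $z$ broadcasts at $t$. Put $\mu=\min_{i\in S}e_i(t)$ and $\Delta=\eta r_J$. We prescribe at most four iterations and stop as soon as the level of an agent in $S$ drops. Agents aim by default unless another target is given.

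- *Iteration $t$.* If $v$ hears nobody in $S$, its level drops by (D3). Otherwise it aims at $\mu-5\Delta$. This target is admissible because $e_z(t)<\ell_J/2\le\mu-5\Delta$. Afterwards, $e_v\in[\mu-6\Delta,\mu-4\Delta]$, and the other deficits in $S$ are at least $\mu-\Delta$.
- *Iteration $t+1$.* Agent $v$ is silent. If it hears an agent in $S$, it receives at least $\mu-2\Delta$. So either its level drops or it does not move. The other deficits in $S$ remain at least $\mu-2\Delta$.
- *Iteration $t+2$.* Agent $v$ broadcasts, and all its neighbors in $S$ aim at $e_v$. They receive at most $\mu-3\Delta$, so they all move. Agent $z$ hears $v$ and, by (D2), does not move.
- *Iteration $t+3$.* Agent $v$ hears $z$ and nobody in $S$. Its level drops by (D3).

These requirements hold with conditional probability at least $\pi^4$. Throughout, deficits at level $J$ stay at or above $\mu-8\Delta$, and (D1) covers the lower levels. The slack therefore grows by at most $8$, which proves the claim. ∎

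**Theorem 1.** *Consider protocol (1) on a connected undirected network with $n$ agents, under Assumption 1. For every initial state,*

$$\mathbb P(\tau>k)\le(1-p_n)^{\lfloor k/L_n\rfloor}.$$

*In particular, $\tau<\infty$ almost surely, and $\mathbb E\tau\le L_n/p_n$. These bounds depend only on $n$ and the law of $\xi$.*

*Proof.* Consensus persists once it is reached. Apply Proposition 1 to consecutive blocks of $L_n$ iterations. ∎

**Corollary 1.** *Under the same hypotheses, the switching protocol satisfies $\mathbb P(\tau>k)\le(1-p_n)^{\lfloor k/L_n\rfloor-\log_2k}$ for $k\ge1$.*

*Proof.* At most $\log_2k$ of the blocks contain a switching iteration. Proposition 1 applies to all the others, since it allows arbitrary authorizations. ∎

### C. Comparison with the Non-Fading Channel

An agent that moves at every iteration never broadcasts again. Such agents can disconnect the network.

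**Theorem 2.** *Let all channel coefficients be equal. There are a connected undirected network with $32$ agents and an initial state for which, under protocol (1), a non-maximal agent never changes its state.*

*Proof.* The agents are $m$, $s$, and $a_i,b_i,z_i$ for $1\le i\le10$. Write $A=\{a_i\}$ and $B=\{b_i\}$. Join every agent of $A$ to every agent of $B$, and add a perfect matching inside each of $A$ and $B$. Join $z_i$ to $a_i$, $b_i$ and $s$. Join $m$ to every agent except $s$.

The initial deficits are

$$e_m=0,\qquad e_s=1,\qquad e_{z_i}=22,\qquad e_{b_i}=40,\qquad e_{a_i}=46.$$

At iteration $0$, each $a_i$ moves to $468/13=36$ and each $z_i$ moves to $87/4$. Each $b_i$ receives $522/13>40$ and $s$ receives $22$, so these agents do not move.

Put $\epsilon_1=40$, $\epsilon_2=36$ and $\epsilon_{k+2}=\epsilon_k/2$. We claim that, at iteration $k\ge1$, the broadcasting agents are $m$, $s$ and one group, namely $B$ for odd $k$ and $A$ for even $k$. Moreover, this group has deficit $\epsilon_k$ and the other group has deficit $\epsilon_{k+1}$.

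The claim holds at $k=1$. If it holds up to $k$, then:

- an agent of the broadcasting group hears its partner and $m$, and moves to $\epsilon_k/2$;
- an agent of the other group receives $\frac{10}{11}\epsilon_k>\frac9{10}\epsilon_k\ge\epsilon_{k+1}$, and does not move;
- each $z_i$ receives $(\epsilon_k+1)/3$, which is below $87/4$ and strictly decreasing in $k$, so it moves.

The claim follows by induction. Agent $s$ hears nobody after iteration $0$. ∎

## IV. Failure of Max-Consensus in Directed Networks

### A. Key Idea

To keep an agent silent under fading, its input must improve at every iteration whatever the coefficients are. This happens if it hears the sets of deficits

$$\{\theta_1,\theta_2\},\ \{\theta_2\},\ \{\theta_2,\theta_3\},\ \{\theta_3\},\ \dots\qquad\text{with }\theta_1>\theta_2>\cdots.$$

Two agents $a$ and $b$ will produce such values in turn. Two agents $c$ and $\bar c$, with much larger deficits, will stop them from moving at the wrong iterations. In each period, the deficits of $a$ and $b$ shrink by two random factors, and those of $c$ and $\bar c$ by only one. Timing errors therefore become less and less likely.

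### B. Network Design

The network has eleven agents, with the following neighbor sets:

$$\begin{aligned}
&N_a=\{m,b,c\},&&N_b=\{m,a,\bar c\},&&N_c=\{g,\bar c\},\\
&N_{\bar a}=\{a\},&&N_{\bar b}=\{b\},&&N_{\bar c}=\{c\},\\
&N_q=\{b,\bar b\},&&N_g=\{q,\bar a\},&&N_z=\{\bar a,\bar b\},\\
&N_s=\{z\},&&N_m=\{s\}.
\end{aligned}\tag{3}$$

It is strongly connected, because it contains the cycles

$$m\to a\to\bar a\to z\to s\to m,\qquad b\to\bar b\to q\to g\to c\to\bar c\to b,$$

and both arcs between $a$ and $b$. Agent $m$ starts with state $1$ and all others with state $0$.

We say that $a$ and $b$ *keep the schedule* if:

- $a$ moves exactly at iterations $0$, $1$ and $4l+2$, for $l\ge0$;
- $b$ moves exactly at iterations $4l$, for $l\ge0$;
- the deficits $\alpha_l=e_a(4l+3)$ and $\beta_l=e_b(4l+1)$ satisfy $1>\beta_0>\alpha_0>\beta_1>\alpha_1>\dots>0$.

Define the normalized coefficients

$$H_l^a=\frac{\xi_{ab}}{\xi_{ab}+\xi_{am}},\qquad H_l^b=\frac{\xi_{ba}}{\xi_{ba}+\xi_{bm}},\qquad H_l^c=\frac{\xi_{c\bar c}}{\xi_{c\bar c}+\xi_{cg}},$$

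evaluated at iterations $4l+2$, $4l$ and $4l+1$, respectively. Put $\alpha_{-1}=\gamma_0=\gamma_1=1$ and

$$\gamma_l=H_l^c\gamma_{l-1}+(1-H_l^c)\alpha_{l-2},\qquad l\ge2.\tag{4}$$

Under the schedule, induction gives $\alpha_{l-2}<\gamma_l<\gamma_{l-1}$ for $l\ge2$.

**Lemma 2.** *Suppose the schedule is kept at all iterations before $k$. Then, up to and including iteration $k$:*

*(i) Agents $c$ and $\bar c$ broadcast deficit $1$ at iterations $0,\dots,9$.*

*(ii) Agent $z$ broadcasts deficit $1$ at iterations $0,\dots,4$ and is silent afterwards.*

*(iii) For $l\ge1$, the broadcast deficits are as in the table, where a dash means silence. The only exceptions are $g$ at iteration $4$, $c$ at $6$, and $\bar c$ at $4$ and $8$, where deficit $1$ is broadcast.*

| agent | $4l$ | $4l+1$ | $4l+2$ | $4l+3$ |
|---|---|---|---|---|
| $a$ | $\alpha_{l-1}$ | $\alpha_{l-1}$ | $\alpha_{l-1}$ | – |
| $b$ | $\beta_{l-1}$ | – | $\beta_l$ | $\beta_l$ |
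| $\bar a$ | $\alpha_{l-2}$ | – | $\alpha_{l-1}$ | $\alpha_{l-1}$ |
| $\bar b$ | $\beta_{l-1}$ | $\beta_{l-1}$ | $\beta_{l-1}$ | – |
| $q$ | – | $\beta_{l-1}$ | $\beta_{l-1}$ | – |
| $g$ | – | $\alpha_{l-2}$ | – | – |
| $c$ | $\gamma_{l-1}$ | $\gamma_{l-1}$ | – | $\gamma_l$ |
| $\bar c$ | – | $\gamma_{l-1}$ | $\gamma_{l-1}$ | $\gamma_{l-1}$ |

*Proof.* The first two rows restate the schedule. The first broadcast of a deficit below $1$ occurs at iteration $2$ for $b$, and at iteration $4$ for $a$. Hence $\bar a$ moves exactly at $4l$ ($l\ge1$), to $\alpha_{l-1}$. Likewise, $\bar b$ moves exactly at $4l+2$ ($l\ge0$), to $\beta_l$.

Agent $q$ hears $\beta_l$ together with the previous deficit of $b$ at $4l+2$, and $\beta_l$ alone at $4l+3$. It moves at both iterations, for every $l\ge0$, and at no others.

Agent $g$ hears only deficit $1$ up to iteration $4$. At iterations $4l,\dots,4l+3$ with $l\ge1$, it hears

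$$\{\alpha_{l-2}\},\quad\{\beta_{l-1}\},\quad\{\beta_{l-1},\alpha_{l-1}\},\quad\{\alpha_{l-1}\}.$$

It moves at exactly the last three of these iterations, which gives its row.

The first deficit below $1$ that $g$ broadcasts is $\alpha_0$, at iteration $9$. This proves (i). For $l\ge2$, agent $c$ hears $\alpha_{l-2}$ and $\gamma_{l-1}$ at $4l+1$, and moves to $\gamma_l$. It hears only $\gamma_{l-1}$ at the next two iterations. Agent $\bar c$ moves to $\gamma_l$ at $4l+3$, so $c$ hears nobody at $4l+4$. This gives the last two rows.

Finally, $z$ hears only deficit $1$ up to iteration $3$. At iterations $4l,\dots,4l+3$ with $l\ge1$, it hears

$$\{\alpha_{l-2},\beta_{l-1}\},\quad\{\beta_{l-1}\},\quad\{\beta_{l-1},\alpha_{l-1}\},\quad\{\alpha_{l-1}\}.$$

All coefficients are positive, so $z$ moves at every iteration from $4$ on. This proves (ii). ∎

### C. Non-Convergence of the System

**Theorem 3.** *Consider protocol (1) under Assumption 1, with one agent $m$ starting at $1$ and all others at $0$.*

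*(a) On network (3), with positive probability, $x_s(k)=0$ for all $k$.*

*(b) For every $\varepsilon>0$ there is a strongly connected network with $O(1+\log(1/\varepsilon))$ agents on which, with probability at least $1-\varepsilon$, some agent keeps state $0$ forever.*

*Proof.* For (a), Lemma 2(ii) shows that it suffices to keep the schedule forever with positive probability.

For $l\ge2$, call iterations $4l+1,\dots,4l+4$ *block $l$*. Let $W_l$ be the smallest value taken during this block by

$$\frac{\xi_{ac}}{\xi_{am}+\xi_{ab}+\xi_{ac}}\qquad\text{and}\qquad\frac{\xi_{b\bar c}}{\xi_{bm}+\xi_{ba}+\xi_{b\bar c}}.$$

Define

$$R_l=\frac{W_l\prod_{j=2}^{l}H_j^c}{\prod_{j=3}^{l-1}H_j^aH_j^b},\qquad R=\inf_{l\ge2}R_l.$$

By (A2), the variables $\log H_j^a$, $\log H_j^b$ and $\log H_j^c$ have a common finite mean $-\chi<0$. The variables $\log W_l$ are integrable and identically distributed, so $l^{-1}\log W_l\to0$ almost surely. The strong law of large numbers now gives

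$$l^{-1}\log R_l\longrightarrow-\chi+2\chi=\chi>0\quad\text{almost surely}.$$

Hence $R>0$ almost surely. Fix $\delta\in(0,1/2)$ with $\mathbb P(R\ge\delta)>0$. This event involves only coefficients at iterations $k\ge9$.

*Iterations $0,\dots,8$.* While the schedule is kept, both $a$ and $b$ hear the deficits $0$ and $1$, by Lemma 2(i). Apply Lemma 1 with $\eta=2^{-12}\delta$. At iteration $k$, let each of $a$ and $b$ aim at $2^{-k-1}\delta$ if it is scheduled to move, and at $1$ otherwise. With positive probability, the schedule is then kept through iteration $8$, and $\alpha_1\le\delta$. This event is independent of $\{R\ge\delta\}$. Assume that both occur.

*Later iterations.* Suppose the schedule has been kept before some iteration of block $l$. We show that it is kept at that iteration too.

At $4l+2$, agent $a$ hears only $m$ and $b$. It therefore moves to $\alpha_l=H_l^a\beta_l\in(0,\beta_l)$. At $4l+4$, agent $b$ hears only $m$ and $a$, and moves to $\beta_{l+1}=H_{l+1}^b\alpha_l\in(0,\alpha_l)$. So the scheduled moves occur.

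By the same identities for earlier blocks, the deficits of $a$ and $b$ in block $l$ are at most

$$\alpha_{l-1}\le\delta\prod_{j=3}^{l-1}H_j^aH_j^b.$$

Whenever $a$ is not scheduled to move, it hears $c$. Whenever $b$ is not scheduled to move, it hears $\bar c$. In either case, by (4), the received deficit is at least

$$W_l\gamma_l\ \ge\ W_l\prod_{j=2}^lH_j^c\ =\ R_l\prod_{j=3}^{l-1}H_j^aH_j^b\ \ge\ \alpha_{l-1}.$$

So no unscheduled move occurs. This proves (a), with some probability $p>0$.

For (b), take $r$ copies of (3) and identify their agents $m$. The resulting network is strongly connected and has $10r+1$ agents. Agent $m$ always broadcasts the same state, so the copies evolve independently. With probability at least $1-(1-p)^r$, some copy of $s$ stays at $0$ forever. ∎

**Remark 1.** The proofs in [4] and [5] infer convergence from a Lyapunov function that decreases strictly along trajectories. The update map is discontinuous, however, and strict decrease does not force the limit to be zero. In Theorems 2 and 3, the function decreases to a positive limit. Agent $s$ also contradicts [5, Corollary 2], according to which every non-maximal agent eventually loses its authorization.

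## V. Convergence Time

### A. Key Idea

We now show that no polynomial in $n$ can replace the bound on $\mathbb E\tau$ in Theorem 1. At agents with many neighbors, fading averages out, so two groups can alternate as in Theorem 2. Small fluctuations could still accumulate in the ratio of their deficits. We add a third group that corrects this ratio by feedback.

### B. Network Design

Let $\kappa=10^{-3}$ and let $r$ be large. Take four groups with

$$|A|=|C|=r,\qquad|B|=10r,\qquad|M|=\lceil r/(3\kappa^2)\rceil.$$

Join any two agents that belong to different groups among $A,B,C$. Join all of $M$ to all of $C$, and join $r$ fixed agents of $M$ to all of $A\cup B$.

Inside $A$ and $B$, place graphs whose degrees are $(1+o(1))\kappa r$ and $(1+o(1))1.1\kappa r$, respectively. In each of them, require that any two vertices have at least $10^{-4}D$ common neighbors, where $D$ is that graph's maximum degree. By Chernoff's bound, binomial random graphs with edge probabilities $\kappa$ and $0.11\kappa$ have these properties with high probability.

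The network has diameter two and $n=\Theta(r)$ agents. The initial deficits are $4$ on $A$, $1$ on $B$, $\kappa$ on $C$, and $0$ on $M$.

Call an iteration *typical* if every agent outside $M$ receives the arithmetic mean of the deficits it hears, up to a factor $1\pm10^{-8}$. We write $X\approx Y$ for $|X/Y-1|\le0.01$.

### C. Exponential Lower Bound

**Lemma 3.** *For large $r$, the following pattern holds at each iteration $k\ge1$ that is preceded only by typical iterations. For odd $k$, the broadcasting agents are exactly $B\cup M$. For even $k$, they are $A\cup M$ and a fraction $f_k\in[0,1]$ of $C$.*

*Proof.* At iteration $0$, the groups $A$, $B$ and $C$ receive $\approx5/6$, $\approx4/3$ and $\approx42\kappa^2$, respectively. So $A$ and $C$ move and $B$ does not, which gives the pattern at $k=1$.

Assume that the pattern holds at $1,\dots,j$ and that iterations $0,\dots,j$ are typical. Call $B$ *active* at odd iterations and $A$ *active* at even ones. Put $\epsilon_1=1$, and let $\epsilon_{k+2}$ be the largest deficit received by the active group at iteration $k\ge0$. Then $\epsilon_k$ is the largest deficit that the active group holds at iteration $k$, and $\epsilon_2\approx5/6$. The relations below are asserted as far as they involve only $\epsilon_1,\dots,\epsilon_{j+2}$.

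*Spread within a group.* We check that deficits within $A$, and within $B$, differ by a factor of at most $1.001$. This holds after iteration $0$. Later, an active agent $i$ receives

$$(1\pm2\cdot10^{-8})(P\bar e_i+Q).$$

Here $\bar e_i$ is the mean deficit of its neighbors within its group, and $P>0$ and $Q\ge0$ do not depend on $i$. By the condition on common neighbors, two such means differ by at most $1-10^{-4}$ times the range of the group's deficits. The bound is therefore preserved, since

$$\frac{1+2\cdot10^{-8}}{1-2\cdot10^{-8}}\bigl(1+(1-10^{-4})10^{-3}\bigr)<1.001.$$

*Received deficits.* Counting the broadcasting neighbors gives the following values.

| receiver | odd $k$ | even $k\ge2$ |
|---|---|---|
| $A$ | $\approx\frac{10}{11}\epsilon_k$ | $\approx(\kappa\epsilon_k+3f_k\kappa^2\epsilon_{k-2})/(1+f_k)$ |
| $B$ | $\approx1.1\kappa\epsilon_k$ | at least $0.33\epsilon_k$ |
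| $C$ | $\approx30\kappa^2\epsilon_k$ | $\approx3\kappa^2\epsilon_k$ |

All of $C$ moves at iteration $1$, so $f_2=0$ and the term with $\epsilon_0$ is absent. An agent of $C$ that broadcasts at an even iteration $k\ge4$ last moved at $k-2$. This explains the term with $\epsilon_{k-2}$.

*Feedback.* For even $k\ge2$, put

$$\rho_k=\frac{\epsilon_{k+1}}{\epsilon_k},\qquad\lambda_k=\frac{\epsilon_{k+2}}{\kappa\epsilon_k}.$$

The table gives $\lambda_2\approx1$ and

$$\lambda_{k+2}\approx\frac{1+3f_{k+2}/\lambda_k}{1+f_{k+2}},\qquad\frac{\rho_{k+2}}{\rho_k}\approx\frac{1.1}{\lambda_k}.$$

By induction, $\lambda_k\in[0.99,2.1]$, and hence $\rho_{k+2}/\rho_k\in[0.5,1.13]$. The last row of the table gives two implications.

- If $\rho_k\le0.09$, all of $C$ moves at $k+1$. Then $f_{k+2}=0$, so $\lambda_{k+2}\le1.01$ and $\rho_{k+4}>\rho_{k+2}$.
- If $\rho_k\ge0.11$, none of $C$ moves at $k+1$. Then $f_{k+2}=1$, so $\lambda_{k+2}\ge1.2$ and $\rho_{k+4}<\rho_{k+2}$.

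An increase from $\rho_{k+2}$ to $\rho_{k+4}$ therefore ends below $1.13^2\cdot0.11<0.15$, and a decrease ends above $0.09/4$. Initially, $1.29\kappa\le\rho_2<\rho_4<2\kappa$. Consequently,

$$1.29\kappa\le\rho_k\le0.15.\tag{5}$$

*The pattern at $j+1$.* If $j$ is odd, all of $B$ moves. By (5), the deficits in $A$ are at most $\epsilon_{j+1}=\epsilon_{j+2}/\rho_{j+1}\le0.87\epsilon_j$. These agents receive at least $0.9\epsilon_j$, so none of them moves.

If $j$ is even, all of $A$ moves, since $\lambda_j\le2.1$. No agent of $B$ moves, since $\epsilon_{j+1}\le0.15\epsilon_j$. An agent of $C$ holds $\approx30\kappa^2\epsilon_{j-1}$ or, if $j\ge4$, possibly $\approx3\kappa^2\epsilon_{j-2}$. It receives $\approx3\kappa^2\epsilon_j$, which is smaller in both cases, so it moves. ∎

**Theorem 4.** *Under Assumption 1, there is $\sigma>0$ such that the following holds for infinitely many $n$. There are an undirected network with $n$ agents and diameter two, and an initial state, for which, with probability at least $1-e^{-\sigma n}$, protocol (1) has $\tau>e^{\sigma n}$ and the switching protocol has $\tau\le6$.*

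*Proof.* We use Bernstein's inequality [6, Theorem 2.8.2] in the following form. Under (A3), for every $\theta>0$ there is $c_\theta>0$ such that independent copies $\xi_1,\dots,\xi_J$ of $\xi$ and weights $w_j\in[0,1]$ satisfy

$$\mathbb P\Bigl(\Bigl|\sum_{j=1}^Jw_j(\xi_j-\mathbb E\xi)\Bigr|>\theta J\Bigr)\le2e^{-c_\theta J}.$$

Take the network of Section V-B, and condition on a past in which all iterations were typical. Each agent outside $M$ hears at least $r$ agents. The mean deficit it hears is at least a fixed positive fraction of the largest one. At $k=0$ this is immediate. For $k\ge1$, the proof of Lemma 3 shows that it hears $\Omega(n)$ deficits $\approx\epsilon_k$ and none larger than $\epsilon_k$.

Apply the inequality to the numerator and the denominator of each received deficit, and take a union bound over the agents. The next iteration is then typical except with probability $e^{-3\sigma n}$, for some $\sigma>0$ and all large $r$. So, with probability at least $1-e^{-\sigma n}$, all iterations up to $e^{\sigma n}$ are typical. By Lemma 3, some agent moves at each of them, and hence $\tau>e^{\sigma n}$.

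Run the switching protocol with the same coefficients. It agrees with (1) until it computes $y_i(5)=y_i(2)y_i(3)y_i(4)$. On the event above, this product vanishes for every $i\notin M$. Every such agent has a neighbor in $M$, so it receives exactly $x^*$ at iteration $5$. ∎

## VI. Conclusion

On a noiseless channel, independent Rayleigh or Rician fading makes the basic protocol terminate almost surely on every connected undirected network. If either the fading or the symmetry of the links is removed, agents can remain silent forever, and even asymptotic convergence can fail. On undirected networks with fading, the switching rule is thus unnecessary for termination, although it can give an exponential speed-up.

Two questions remain open. The upper bound from Proposition 1 grows much faster than the lower bound of Theorem 4, so the worst-case consensus time is not determined. It is also unknown whether the switching protocol terminates almost surely under fading on every strongly connected directed network.

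## References

[1] B. M. Nejad, S. A. Attia, and J. Raisch, "Max-consensus in a max-plus algebraic setting: The case of fixed communication topologies," *Int. Symp. on Information, Communication and Automation Technologies*, 2009.

[2] F. Iutzeler, P. Ciblat, and J. Jakubowicz, "Analysis of max-consensus algorithms in wireless channels," *IEEE Trans. Signal Processing*, 60(11):6103–6107, 2012.

[3] N. Agrawal, M. Frey, and S. Stańczak, "A scalable max-consensus protocol for noisy ultra-dense networks," arXiv:1903.02885, 2019.

[4] F. Molinari, S. Stańczak, and J. Raisch, "Exploiting the superposition property of wireless communication for max-consensus problems in multi-agent systems," *IFAC-PapersOnLine*, 2018. arXiv:1805.06724.

[5] F. Molinari, N. Agrawal, S. Stańczak, and J. Raisch, "Max-consensus over fading wireless channels," *IEEE Trans. Control of Network Systems*, 2021. arXiv:2005.05629.

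[6] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
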